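# Critical Ranks for Extreme Order Statistics of Mixing Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected maximum of $n$ i.i.d. samples with finite mean can grow at any sublinear rate. Correa, Mallmann-Trenn and Romero showed that the expected second maximum $M_2(n)$ meets a barrier: $\sum_n M_2(n)/n^2<\infty$. We determine how far this extends to non-negative stationary sequences with finite mean. We allow a non-decreasing rank $\ell(n)$ that grows, at every scale, no faster than a fixed power below one. The barrier then reads $\sum_n \ell(n)M_{\ell(n)}(n)/n^2<\infty$.

It holds for all $\psi$-mixing sequences exactly when $\ell(n)\to\infty$, for all $\phi$-mixing sequences exactly when $\ell(n)/\log\log n\to\infty$, and for all $\rho$-mixing sequences exactly when $\ell(n)=n^{\Omega(1)}$. Under $\beta$-mixing at any prescribed positive rate there is no barrier at any such rank: every growth rate $o(n/\ell(n))$ is attained.

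We also locate the critical rank for exponential, polynomial and logarithmic $\rho$-mixing rates. Under Ibragimov's condition $\sum_i\rho(2^i)<\infty$, it is $2^{(1+o(1))\log\log n/\log\log\log n}$.

## 1 Introduction

How many of the largest observations must be discarded before the next one behaves better than the maximum? We study this question for a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ with $X_0\ge0$ and $\mathbb E[X_0]<\infty$. Throughout, *sequence* includes these assumptions. Let $M_\ell(n)$ be the expected $\ell$-th largest of $X_1,\dots,X_n$.

For independent samples, discarding one is enough. The maximum satisfies $M_1(n)=o(n)$ [9], and it can exceed any given sublinear function [7]. For fixed $\ell\ge2$ and increasing $g$, however, Correa, Mallmann-Trenn and Romero [6] proved that $M_\ell(n)=\Omega(g(n))$ is possible if and only if $\sum_n g(n)/n^2<\infty$.

Under dependence large values arrive in clusters, so the rank must be allowed to grow. A *rank* is a non-decreasing function $\ell:\mathbb N\to\mathbb N$ with $\ell(n)\le n$ such that, for some $K\ge1$ and $\gamma\in[0,1)$,
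$$\ell(m)\le K(m/n)^\gamma\,\ell(n)\qquad\text{for all }m\ge n. \tag{1}$$
This includes constants, iterated logarithms and $n^{0.99}$, suitably rounded. We write $M_\ell(n)$ for $M_{\ell(n)}(n)$.

Every sequence satisfies $M_\ell(n)=o(n/\ell(n))$. We say that it *obeys the barrier at rank $\ell$* if
$$\sum_n \frac{\ell(n)M_\ell(n)}{n^2}<\infty. \tag{2}$$
This excludes, for example, $\ell(n)M_\ell(n)=\Omega(n/\log n)$. Independent samples obey the barrier at every rank that is eventually at least $2$. Both facts are checked in Section 2.

One might expect that under weak dependence it suffices to let $\ell(n)\to\infty$. Among the five classical mixing conditions, this is true only for $\psi$-mixing.

| Class | All sequences in the class obey the barrier at rank $\ell$ |
|---|---|
| $\psi$-mixing | if and only if $\ell(n)\to\infty$ |
| $\phi$-mixing | if and only if $\ell(n)/\log\log n\to\infty$ |
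| $\rho$-mixing | if and only if $\liminf_n\log\ell(n)/\log n>0$ |
| $\beta$- or $\alpha$-mixing, at any prescribed positive rate | for no rank |

### 1.1 Additional Related Work

The closest work is [6], whose method of summing over all sample sizes we reuse in Lemma 1. Extremal bounds for expected order statistics under unrestricted dependence appear in [13, 16]. Clusters of exceedances and their compound Poisson limits are classical [11]. Those limits concern levels exceeded with probability of order $1/n$, whereas the growth of $M_\ell(n)$ can come from far rarer levels. Trimming also restores strong laws for mixing sequences with infinite mean [1, 2], which is a different question.

For $\rho$-mixing sequences, Shao [17] proved a Rosenthal inequality of order $p$ whose constants stay bounded when $\sum_i\rho(2^i)^{2/p}<\infty$. Combined with Lemma 1, it gives (2) at rank $(\log n)^{1/(p-1)+\varepsilon}$. The critical ranks for summable rates turn out to be smaller than every power of $\log n$. To our knowledge, the thresholds in this paper are new.

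Several tools are borrowed. The variance bound in Lemma 3 is a standard argument going back to Ibragimov [12]. Superposing independent, increasingly rare components is a familiar way to build mixing counterexamples [4]. Proposition 2(b) is a version of Chang and Chen's formula for the maximal correlation of Lévy processes [5]. The chain in Lemma 7 is the usual extremal example for spectral tail bounds [14, 15].

### 1.2 Overview of the Results

Theorem 1 constructs mixing sequences for which the bound $o(n/\ell(n))$ cannot be improved. Theorem 2 proves the three equivalences above and treats slow logarithmic $\rho$-mixing rates. Theorem 3 gives matching upper and lower bounds for four classes with $\sum_i\rho(2^i)<\infty$, including the leading constant in the exponent. Corollary 2 gives an exact series test for Markov chains with a given spectral bound.

Most examples are Poisson superpositions of *bursts*, finite sets of times at which the sequence is large (Section 2). Intervals are the extremal bursts for polynomial and summable logarithmic rates. Sparse renewal sets are extremal for slower rates. For summable rates, the matching upper bound cuts a cluster at a place where its density is nearly constant (Section 3).

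## 2 Reducing to Bursts

We use the standard coefficients [3]. Let $A$ and $B$ range over events of positive probability in the past $\sigma(X_t:t\le0)$ and the future $\sigma(X_t:t\ge k)$. Then
$$\psi(k)=\sup\left|\frac{\mathbb P[B\mid A]}{\mathbb P[B]}-1\right|,\qquad \phi(k)=\sup\big|\mathbb P[B\mid A]-\mathbb P[B]\big|.$$
The coefficient $\rho(k)$ is the maximal correlation between square-integrable functions of the past and of the future. The coefficient $\beta(k)$ is the total variation distance between their joint law and the product of its marginals. A sequence is mixing in a given sense if the coefficient tends to $0$. Since $2\alpha(k)\le\beta(k)$, our $\beta$-mixing examples also cover $\alpha$-mixing.

For a level $x\ge0$, write
$$q=\mathbb P[X_0>x],\qquad \mu=nq,\qquad N_n=\#\{1\le t\le n:X_t>x\}.$$
Levels with $q=0$ can be ignored. We have
$$M_\ell(n)=\int_0^\infty\mathbb P[N_n\ge\ell(n)]\,dx. \tag{3}$$
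The integrand is at most $\min(1,\mu/\ell(n))$, so dominated convergence gives $M_\ell(n)=o(n/\ell(n))$.

**Lemma 1** (Proof in Appendix A.1). *Let $\ell$ be a rank and $e(n)\ge0$. Suppose there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all levels,*
$$\mathbb P[N_n\ge\ell(n)]\le\mu\,e(n)+C\frac{\mu^2}{\ell(n)^2}+C\frac{\mu^{3/2}}{\ell(n)}\mathbf 1_{\{\mu\le1\}}.$$
*Then $M_\ell(n)\le n\,e(n)\mathbb E[X_0]+B(n)$, where $B\ge0$ and $\sum_n\ell(n)B(n)/n^2<\infty$. In particular, the barrier holds if $\sum_n\ell(n)e(n)/n<\infty$.*

For independent samples and $\ell\ge2$, counting pairs gives $\mathbb P[N_n\ge\ell]\le2\mu^2/\ell^2$, and hence (2).

**Definition 1.** A *burst measure* is a translation-invariant measure $\nu$ on the finite non-empty subsets $S$ of $\mathbb Z$ with $\nu(0\in S)\le1$. Put
$$\nu[n,\ell]=\nu\big(|S\cap[1,n]|\ge\ell\big).$$
Given $k\ge1$, let $S^-=S\cap(-\infty,0]$ and $S^+=S\cap[k,\infty)$. Let $\theta_k(\nu)$ be the least $\theta\geq 0$ such that
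$$\sum_S\nu(S)f_1(S^-)f_2(S^+)\le\theta\,\|f_1\|\,\|f_2\| \tag{4}$$
for all $f_1,f_2\ge0$ of finite norm that vanish at $\emptyset$. The norms are those of $f_1(S^-)$ and $f_2(S^+)$ in $L^2(\nu)$.

Take burst measures $\nu_j$, summable weights $w_j>0$ and intensities $\eta_j>0$. Let $\xi_{j,S}$ be independent Poisson variables with means $\eta_j\nu_j(S)$, and set
$$X_t=\sum_{j\ge1}\frac{w_j}{\eta_j}\sum_{S\ni t}\xi_{j,S}. \tag{5}$$
This is stationary, with mean at most $\sum_jw_j$.

**Proposition 2** (Proof in Appendix A.2). *The sequence (5) has the following properties.*

*(a) If $n\le1/\eta_j$, then $M_\ell(n)\ge\frac12w_j\,\nu_j[n,\ell(n)]$.*

*(b) $\rho(k)\le\sup_j\theta_k(\nu_j)$.*

*(c) If each $\nu_j$ is supported on sets of diameter at most $d_j$, then $\beta(k)\le3\sum_{j:d_j\ge k}\eta_jd_j$.*

*(d) Let $(\nu^D)_{D\ge1}$ be burst measures with $\nu^D[n,\ell(n)]\ge h(n)>0$ for $n_0\le n\le D$, and let $g=o(h)$. One can choose the $\nu_j$ among the $\nu^D$, the weights $w_j$, and numbers $\bar\eta_j>0$ so that $M_\ell(n)\ge g(n)$ for all large $n$, provided $\eta_j\le\bar\eta_j$ for all $j$.*

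If all bursts are singletons, (5) is i.i.d. Part (d) then gives the theorem of [7]: for every $g=o(n)$, some i.i.d. sequence has $M_1(n)\ge g(n)$ for all large $n$.

## 3 Asymptotic Behavior of Exceedance Counts

We begin with two upper bounds. Write $\rho_i=\rho(2^i)$ for $i\ge0$, and $R_i=\sum_{j\ge i}\rho_j$.

**Lemma 3** (Proof in Appendix A.3). *There is an absolute constant $C$ such that*
$$\mathbb P[N_n\ge\ell]\le\frac{\mu^2}{\ell^2}+\frac{C\mu}{\ell^2}\exp\Big(4\sum_{i:\,2^i\le n}\rho_i\Big).$$

For summable rates we need more. Let $\mathbb P^0=\mathbb P[\,\cdot\mid X_0>x]$, and list the exceedance times as $\dots<T_{-1}<T_0=0<T_1<\cdots$. By Poincaré recurrence they are all finite $\mathbb P^0$-almost surely. Their gaps are stationary under $\mathbb P^0$, because the first-return map preserves this measure.

For fixed $n$, put $W(m)=\mathbb P^0[T_m\le n]$. A union bound over the first exceedance gives
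$$\mathbb P[N_n\ge\ell]\le\mu\,W(\ell-1). \tag{6}$$
For an integer $d\ge2$, let $s(d)=\lfloor\log_2d\rfloor-1$.

**Lemma 4** (Proof in Appendix A.4). *If $R_0<\infty$, then for all integers $m\ge0$, $k\ge2$ and $p\ge1$,*
$$W(2m+3^pk)\le48\Big(\rho_{s(k)}+\frac{R_{s(k)}}p+\mu\Big)W(m).$$

Intuitively, a cluster is cut into two halves, and we pay for their correlation. The distance between the halves is unknown, and summing over its possible scales costs $R_{s(k)}$. We choose the cut so that each half already reveals that scale approximately. This saves the factor $p$, which yields the sharp constant for logarithmic rates.

We now give three constructions.

**Lemma 5** (Proof in Appendix A.5). *Let $V$ be increasing and concave on $[0,\infty)$ with $\sum_{m\ge1}e^{-V(m)}<\infty$, and put $\Delta(m)=V(m)-V(m/2)$. There are $c>0$ and a burst measure $\nu$, supported on intervals, with*
$$\nu[n,\ell]\ge c\,(n-\ell+1)e^{-V(\ell)},\qquad \theta_k(\nu)\le2\pi\sup_{m>k}\Delta(m)e^{-\Delta(m)}.$$

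**Lemma 6** (Proof in Appendix A.6). *Let $L:\mathbb N\to[1,\infty)$ be non-decreasing and satisfy (1). Put $L_D(n)=L(\min(n,D))$. There are $c>0$ and burst measures $(\nu^D)_{D\ge1}$ such that:*

*(a) $\nu^D[n,\ell]\ge cn/(4L_D(n))$ whenever $1\le\ell\le L_D(n)\le n/8$.*

*(b) If moreover*
$$L(n)=\exp\int_1^n\chi(t)\,\frac{dt}t \tag{7}$$
*for a non-increasing $\chi:[1,\infty)\to[0,\infty)$ tending to $0$, then $\sup_D\theta_k(\nu^D)=O(\chi(\sqrt k)+k^{-1/8})$.*

**Lemma 7** (Proof in Appendix A.7). *Let $\ell$ be a rank, $0<\lambda<1$ and $g(n)=o(n\lambda^{\ell(n)})$. Some sequence is a reversible Markov chain with $\phi(k)\le\lambda^k$, $\rho(k)\le\lambda^k$, and $M_\ell(n)\ge g(n)$ for all large $n$.*

## 4 Main Results

The first theorem shows that a deep order statistic of a mixing sequence can behave just like an i.i.d. maximum.

**Theorem 1** (Proof in Appendix A.8). *Let $\ell$ be a rank.*

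*(a) Let $b(k)>0$ be non-increasing and let $g(n)=o(n/\ell(n))$. Some sequence has $\beta(k)\le b(k)$ for all $k$ and $M_\ell(n)\ge g(n)$ for all large $n$.*

*(b) Let $L$ be as in (7), with $\ell(n)\le L(n)$ for large $n$, and let $g(n)=o(n/L(n))$. Some sequence has $\rho(k)=O(\chi(\sqrt k)+k^{-1/8})$ and $M_\ell(n)\ge g(n)$ for all large $n$.*

Since $M_\ell(n)=o(n/\ell(n))$ always holds, (a) is optimal, and so is (b) when $\ell=\Theta(L)$. For example, a sequence with $\rho(k)=O(1/\log k)$ can attain any rate $o(n/\ell(n))$ at a rank of order $(\log n)^{100}$.

**Theorem 2** (Proof in Appendix A.9). *Let $\ell$ be a rank. The barrier at rank $\ell$ is obeyed by*

*(a) all $\psi$-mixing sequences if and only if $\ell(n)\to\infty$;*

*(b) all $\phi$-mixing sequences if and only if $\ell(n)/\log\log n\to\infty$;*

*(c) all $\rho$-mixing sequences if and only if $\liminf_n\log\ell(n)/\log n>0$;*

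*(d) all sequences with $\rho(k)=O((\log k)^{-a})$, for a given $a\in(0,1]$, if and only if $\log\ell(n)/\Lambda_a(n)\to\infty$.*

*Here $\Lambda_a(n)=(\log n)^{1-a}$ for $a<1$, and $\Lambda_1(n)=\log\log n$.*

For faster rates we consider four classes, each with an associated function $H$.

| Class | Assumption | $H(y)$ | Solution of $H(\ell^*)=\log\log n$ |
|---|---|---|---|
| (E) | $\rho(k)=O(e^{-ak})$, $a>0$ | $ay$ | $\ell^*=\frac1a\log\log n$ |
| (P) | $\rho(k)=O(k^{-a})$, $a>0$ | $\frac{a(\log y)^2}{2\log2}$ | $\log\ell^*=\sqrt{\frac{2\log2}a\log\log n}$ |
| (L) | $\rho(k)=O((\log k)^{-a})$, $a>1$ | $\frac{a\log y\log\log y}{\log2}$ | $\log_2\ell^*\sim\frac{\log\log n}{a\log\log\log n}$ |
| (I) | $\sum_i\rho(2^i)<\infty$ | $\frac{\log y\log\log y}{\log2}$ | $\log_2\ell^*\sim\frac{\log\log n}{\log\log\log n}$ |

**Theorem 3** (Proof in Appendix A.10). *Fix one of these classes, a rank with $\ell(n)\to\infty$, and $\varepsilon\in(0,1)$.*

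*(a) For every sequence in the class there is $B\ge0$ with $\sum_n\ell(n)B(n)/n^2<\infty$ such that, for all large $n$,*
$$M_\ell(n)\le n\,e^{-(1-\varepsilon)H(\ell(n))}+B(n).$$

*(b) Some sequence in the class satisfies, for all large $n$,*
$$M_\ell(n)\ge n\,e^{-(1+\varepsilon)H(\ell(n))}.$$

Since $\log y=o(H(y))$ in each class, the theorem identifies $\ell^*$ as the critical rank.

**Corollary 1.** *In the setting of Theorem 3, if $H(\ell(n))\ge(1+\varepsilon)\log\log n$ for large $n$, then the whole class obeys the barrier. If $H(\ell(n))\le(1-\varepsilon)\log\log n$ for large $n$, then some member has $M_\ell(n)\ge n/(\log n)^{1-\varepsilon^2}$ for large $n$, and so violates it.*

Below the critical rank, the growth interpolates between that of the first and the second i.i.d. maximum. Suppose $H(\ell(n))\sim b\log\log n$ with $0<b<1$. By Theorem 3, $M_\ell(n)=\Omega(n/(\log n)^{b'})$ is attainable in the class for every $b'>b$ and for no $b'<b$.

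For Markov chains, such as those used in Monte Carlo sampling, there is an exact test.

**Corollary 2** (Proof in Appendix A.11). *Fix $\lambda\in(0,1)$ and a rank $\ell$. Consider the stationary Markov chains whose transition operator has norm at most $\lambda$ on mean-zero $L^2$ functions. All non-negative integrable functions of all such chains obey the barrier if and only if $\sum_n\ell(n)\lambda^{\ell(n)}/n<\infty$.*

## 5 Conclusion and Future Work

The separation between the first and second maximum found in [6] moves to deeper ranks as independence is weakened, and it disappears under $\beta$-mixing. Three questions remain open here. For (P), (L) and (I), we do not decide the window $H(\ell(n))\sim\log\log n$. We do not treat ranks that violate (1), such as $n/\log n$. Finally, we do not know the critical rank under interlaced $\rho^*$-mixing.

## A Technical Appendix

We use two classical results.

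* **Csáki–Fischer identity** ([8]; see [5, Theorem 2.2]). For independent pairs $(U_i,V_i)$, $i\le m$, the maximal correlation between $(U_i)_{i\le m}$ and $(V_i)_{i\le m}$ is the largest of the maximal correlations of the pairs.
* **Hilbert's inequality** [10, Chapter IX]. For non-negative vectors, $\sum_{i,j\ge0}x_iy_j/(i+j+1)\le\pi\|x\|_2\|y\|_2$.

Constants $C$ may change between occurrences. They never depend on $n$ or on the level $x$.

### A.1 Proof of Lemma 1

We may assume $C\ge1$. For $n<n_0$ take $B(n)=M_\ell(n)$. Otherwise put $y_n=nq/\ell(n)$. By (3) we can take
$$B(n)=C\int_0^\infty\Big(\min(1,y_n^2)+\frac{(nq)^{3/2}}{\ell(n)}\mathbf 1_{\{nq\le1\}}\Big)dx.$$
Then
$$\sum_{n\ge n_0}\frac{\ell(n)B(n)}{n^2}\le C\int_0^\infty q\,\Big(\sum_n\frac{\min(y_n,1/y_n)}n+\sum_{n\le1/q}\sqrt{q/n}\Big)dx.$$
The second inner sum is at most $2$.

For the first, (1) gives $y_m/y_n\ge K^{-1}(m/n)^{1-\gamma}$ when $m\ge n$. Let $n^*$ be the least $n$ with $y_n\ge1$. Then $1/y_n\le K(n^*/n)^{1-\gamma}$ for $n\ge n^*$, and $y_n\le K(n/(n^*-1))^{1-\gamma}$ for $n<n^*$. Hence the first sum is bounded in terms of $K$ and $\gamma$. Finally, $\int_0^\infty q\,dx=\mathbb E[X_0]<\infty$. $\square$

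### A.2 Proof of Proposition 2

(a) The number of bursts of type $j$ with at least $\ell(n)$ points in $[1,n]$ is Poisson with mean $y=\eta_j\nu_j[n,\ell(n)]\le\eta_jn\le1$. It is positive with probability at least $y/2$. In that case the $\ell(n)$-th largest value is at least $w_j/\eta_j$.

(b) Let $\theta=\sup_j\theta_k(\nu_j)$. For non-empty sets $A,B$, put
$$U_{j,A}=\sum_{S:S^-=A}\xi_{j,S},\qquad V_{j,B}=\sum_{S:S^+=B}\xi_{j,S}.$$
The past is a function of the $U_{j,A}$, and the future is a function of the $V_{j,B}$. By density in $L^2$, it suffices to treat bounded functions of finite subvectors $U$ and $V$.

Each burst contributes to $(U,V)$ a pair whose entries are unit vectors or zero. The bursts with non-zero contribution have finite total intensity $\Lambda$. For an integer $m>\Lambda$, let $(U',V')$ take each non-zero contribution with probability equal to its intensity divided by $m$, and let it be $(0,0)$ otherwise.

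Consider functions $f_1(U')$ and $f_2(V')$. Subtracting constants, assume $f_1(0)=f_2(0)=0$. By (4) and Cauchy–Schwarz over $j$,
$$\mathbb E|f_1f_2|\le\theta\sqrt{\mathbb E[f_1^2]\,\mathbb E[f_2^2]}.$$
Also $(\mathbb Ef_i)^2\le(\Lambda/m)\mathbb E[f_i^2]$. So $(U',V')$ has maximal correlation at most $(\theta+\Lambda/m)/(1-\Lambda/m)$.

By the Csáki–Fischer identity, the same bound holds for a sum of $m$ independent copies. As $m\to\infty$, this integer-valued sum converges in law to the compound Poisson vector $(U,V)$. Variances and covariances of bounded functions converge, which proves (b).

(c) A set of diameter at most $d_j$ that meets both $(-\infty,0]$ and $[k,\infty)$ requires $d_j\ge k$, and it has a point in $[1-d_j,0]$. The expected number of bursts meeting both half-lines is therefore at most $\delta=\sum_{j:d_j\ge k}\eta_jd_j$. Deleting these bursts makes past and future independent. It changes the joint law and each marginal by at most $\delta$ in total variation. Hence $\beta(k)\le3\delta$.

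(d) Choose $n_0\le n_1<n_2<\cdots$ with $g(n)\le2^{-j}h(n)$ for $n\ge n_j$. Take $\nu_j=\nu^{n_{j+1}}$, $w_j=2^{1-j}$ and $\bar\eta_j=1/n_{j+1}$. Apply (a) on $[n_j,n_{j+1}]$. $\square$

### A.3 Proof of Lemma 3

Let $v(n)=\sqrt{\operatorname{Var}(N_n)/q}$. This function is subadditive and $v(1)\le1$. Moving the second half of $[1,2n]$ to the right by $k$ changes at most $2k$ summands, so
$$v(2n)\le\sqrt{2(1+\rho(k))}\,v(n)+2k.$$
Take $n=2^i$ and $k=2^{\lfloor i/4\rfloor}$, and put $u_i=2^{-i/2}v(2^i)$. Then
$$u_{i+1}\le\exp(\rho_{\lfloor i/4\rfloor}/2)\,u_i+2^{1-i/4},$$
which gives $u_i\le C\exp(2\sum_{j\le i}\rho_j)$. The binary expansion of $n$ and subadditivity now give $v(n)\le C\sqrt n\exp(2\sum_{2^i\le n}\rho_i)$. Conclude with $\mathbb P[N_n\ge\ell]\le\mathbb E[N_n^2]/\ell^2$. $\square$

### A.4 Proof of Lemma 4

Put $\Phi(d)=R_{s(d)}$, which is non-increasing, and $\Delta=6R_{s(k)}/p$. For $h\ge k$, call an index $j$ *$h$-balanced* if
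$$\Phi(T_j-T_{j-h}),\qquad\Phi(T_{j+h}-T_j),\qquad\Phi(T_{j+2h}-T_{j+h})$$
are pairwise within $\Delta$.

**Step 1: choosing the cut.** We use the pigeonhole over scales familiar from energy-increment arguments. Fix a realization of the $T_j$. Start from the index interval $I_0=[m,m+3^pk]$. For $r<p$, let $I_{r+1}$ be a uniformly chosen third of $I_r$. Write $\Phi(I)=\Phi(T_{\max I}-T_{\min I})$.

The values $\Phi(I_r)$ are non-decreasing in $r$ and lie in $[0,R_{s(k)}]$. Choose $r$ uniformly from $\{0,\dots,p-1\}$. Over the three thirds $I'$ of $I_r$, the sum of the non-negative increments $\Phi(I')-\Phi(I_r)$ then has mean at most $3R_{s(k)}/p=\Delta/2$. With probability at least $1/2$, this sum is at most $\Delta$. In that case the left endpoint $j$ of the middle third is $h$-balanced, where $h=3^{p-r-1}k$.

The law of $(j,h)$ does not depend on the realization. Hence some deterministic pair, with $h\ge k$, $j\ge m$ and $j+h\le m+3^pk$, satisfies
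$$\mathbb P^0[T_{2m+3^pk}\le n,\ j\text{ is }h\text{-balanced}]\ge\tfrac12W(2m+3^pk).$$
Shifting indices by $j$ gives $W(2m+3^pk)\le2\,\mathbb P^0[A]$, where
$$A=\{T_{-m}\ge-n,\ \ T_h\le n,\ \ T_{h+m}-T_h\le n,\ \ 0\text{ is }h\text{-balanced}\}.$$

**Step 2: one scale.** Let $A_i=A\cap\{s(T_h)=i\}$. This is empty unless $i\ge s(k)$ and $2^{i+1}\le n$. Define
$$A_i^-=\{T_{-m}\ge-n,\ |\Phi(-T_{-h})-R_i|\le\Delta\},\qquad A_i^+=\{T_m\le n,\ |\Phi(T_h)-R_i|\le\Delta\},$$
and put $u_i^\pm=\mathbb P^0[A_i^\pm]\le W(m)$.

Call an exceedance time $t$ a *left point* if the sequence seen from $t$ lies in $A_i^-$, and a *right point* if it lies in $A_i^+$. The first property depends only on times up to $t$, and the second only on times from $t$ onwards.

Put $d=2^i$. Let $U$ count the left points in $[1,d]$, and let $V$ count the right points in $[2d+1,5d]$. Then $\mathbb EU=dqu_i^-$ and $\mathbb EV=3dqu_i^+$.

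Suppose the sequence seen from an exceedance $t\in[1,d]$ lies in $A_i$. Then $t$ is a left point. Its $h$-th successor is a right point at distance in $[2d,4d)$, so it is counted by $V$. Distinct exceedances have distinct $h$-th successors. Therefore
$$dq\,\mathbb P^0[A_i]\le\mathbb E\min(U,V)\le\mathbb E\big[\sqrt U\sqrt V\big]\le\mathbb EU\,\mathbb EV+\rho_i\sqrt{\mathbb EU\,\mathbb EV}.$$
The last step uses the definition of $\rho(d)$, together with $\sqrt U\le U$ and $\sqrt V\le V$ for integer counts. It follows that
$$\mathbb P^0[A_i]\le3\cdot2^iq\,W(m)+\rho_i(u_i^-+u_i^+). \tag{8}$$

**Step 3: summing over scales.** The first terms in (8) sum to at most $3\mu W(m)$. For any real $y$, the indices $i\ge s(k)$ with $|R_i-y|\le\Delta$ form an interval. By telescoping, the sum of $\rho_i$ over this interval is at most $2\Delta+\rho_{s(k)}$. Exchanging sum and expectation gives
$$\sum_{i\ge s(k)}\rho_iu_i^\pm\le(2\Delta+\rho_{s(k)})W(m).$$
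Thus $W(2m+3^pk)\le(6\mu+8\Delta+4\rho_{s(k)})W(m)$, which implies the claim. $\square$

### A.5 Proof of Lemma 5

Let $u=e^{-V}$ and $1/c=\sum_{m\ge1}u(m)$. Give each interval of $m$ integers the mass $c(u(m)-u(m+1))$. Then $\nu(0\in S)=1$. The intervals with a given left endpoint and length at least $\ell$ have mass $cu(\ell)$, which proves the first bound.

Suppose an interval meets both half-lines. Then $S^-$ has some length $i\ge1$ and ends at $0$, while $S^+$ has some length $j\ge1$ and starts at $k$. These two traces have masses $cu(i)$ and $cu(j)$. Their joint mass is $c(u(m)-u(m+1))$, where $m=i+j+k-1$.

Concavity and monotonicity give
$$\sqrt{u(i)u(j)}\ge u(m/2),\qquad u(m)-u(m+1)\le u(m)\big(V(m+1)-V(m)\big)\le u(m)\frac{2\Delta(m)}m.$$
So the joint mass, divided by the geometric mean of the two trace masses, is at most $2\Delta(m)e^{-\Delta(m)}/(i+j)$. Since $m>k$, Hilbert's inequality completes the proof. $\square$

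### A.6 Proof of Lemma 6

Each $L_D$ satisfies (1) with the same constants as $L$. Put $c=(1-\gamma)/(8K)$. Let $\tau\in\{1,2,\dots,\infty\}$ have tail $Q(m)=\mathbb P[\tau>m]$ given by $Q(0)=1$ and $Q(m)=c/L_D(m)$ for $m\ge1$. Write $\omega(m)=\mathbb P[\tau=m]$ and $\kappa=\mathbb P[\tau=\infty]=c/L(D)$. Define
$$\nu^D(\{t_1<\dots<t_r\})=\kappa^2\prod_{i<r}\omega(t_{i+1}-t_i).$$
Since $\kappa\sum_{r\ge0}(1-\kappa)^r=1$, the restriction of $\nu^D$ to $\{t\in S\}$ is a probability measure. Under it, the points to the left and to the right of $t$ form independent terminating renewal processes with gap law $\tau$.

(a) By (1) and the assumption $L_D(n)\le n/8$,
$$\mathbb E\min(\tau,n)=\sum_{m=0}^{n-1}Q(m)\le1+\frac{cKn}{(1-\gamma)L_D(n)}\le\frac n{4L_D(n)}.$$
Apply Markov's inequality to a sum of $\ell-1$ truncated gaps. It shows that $\ell-1$ independent gaps sum to at most $n/2$ with probability at least $1/2$.

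For each $1\le t\le\lceil n/2\rceil$, the bursts whose first positive point is $t$ have mass $Q(t-1)\ge c/L_D(n)$. At least half of that mass has $\ell$ or more points in $[1,n]$. Summing over $t$ proves (a).

(b) By (7), $L(k)=O(k^{1/4})$. Call a gap *long* if its length is at least $\sqrt k+1$, and *short* otherwise. For a long length $m$,
$$\frac{\omega(m)}{Q(m-1)}=1-\frac{L_D(m-1)}{L_D(m)}\le\frac{\chi(m-1)}{m-1}\le\frac{2\chi(\sqrt k)}m. \tag{9}$$

Fix $f_1,f_2$ as in (4), and $z\in\{0,\dots,k-1\}$. Every burst contributing to (4) has a gap spanning the cut between $z$ and $z+1$. Split the left side of (4) as $J_z^{\rm long}+J_z^{\rm short}$ according to this gap.

*Long gaps.* Suppose the gap runs from $z-i$ to $z+1+j$, where $i,j\ge0$. Let $x_i$ be the mean of $f_1(S^-)$ for a renewal process run leftwards from $z-i$. Let $y_j$ be the mean of $f_2(S^+)$ for one run rightwards from $z+1+j$.

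The bursts whose last point in $(-\infty,z]$ is $z-i$ have mass $Q(i)$. Jensen's inequality therefore gives $\sum_iQ(i)x_i^2\le\|f_1\|^2$. Likewise, $\sum_jQ(j)y_j^2\le\|f_2\|^2$. Using (9), the bound $Q(i+j)\le\sqrt{Q(i)Q(j)}$ and Hilbert's inequality,
$$J_z^{\rm long}=\sum_{i+j\ge\sqrt k}\omega(i+j+1)x_iy_j\le2\pi\chi(\sqrt k)\,\|f_1\|\,\|f_2\|.$$

*Short gaps.* Let $\sigma(S)\in[0,1]$ be the fraction of the $k$ cuts that are spanned by short gaps. Then
$$\sigma(S)\le\frac2{\sqrt k}\big(1+|S\cap[1,k]|\big).$$
Condition on any non-empty value of $S^-$. Each point in $[1,k]$ is the last one there with conditional probability at least $Q(k)$. So the conditional mean of $|S\cap[1,k]|$ is at most $1/Q(k)\le L(k)/c$. By Cauchy–Schwarz and $\sigma^2\le\sigma$,
$$\frac1k\sum_zJ_z^{\rm short}\le\|f_2\|\Big(\sum_S\nu^D(S)f_1(S^-)^2\sigma(S)\Big)^{1/2}\le Ck^{-1/8}\|f_1\|\,\|f_2\|,$$
with $C$ independent of $D$. Averaging the decomposition over $z$ proves (b). $\square$

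### A.7 Proof of Lemma 7

At each step, keep the current value with probability $\lambda$, and otherwise draw a fresh value from a distribution $F$. This chain is reversible with stationary law $F$.

Given a fresh draw in $(0,k]$, the future from time $k$ has the stationary law and is independent of the past. Hence $\phi(k)\le\lambda^k$. The transition operator multiplies centered functions by $\lambda$, so the Markov property gives $\rho(k)\le\lambda^k$.

Let $\ell\le n/2$. Fresh draws above $x$ occur independently with probability $(1-\lambda)q$ per step. There is thus an exceedance in $[1,n-\ell+1]$ with probability at least
$$1-e^{-(1-\lambda)nq/2}\ge\tfrac{1-\lambda}4\min(1,nq).$$
The first such exceedance is kept for $\ell-1$ more steps with probability $\lambda^{\ell-1}$. By (3),
$$M_\ell(n)\ge\tfrac{1-\lambda}4\lambda^{\ell(n)-1}\,\mathbb E\max(Y_1,\dots,Y_n),$$
where the $Y_i$ are i.i.d. with law $F$. Since $g(n)\lambda^{-\ell(n)}=o(n)$, the result of [7] stated after Proposition 2 supplies a suitable $F$. $\square$

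### A.8 Proof of Theorem 1

(a) Apply Lemma 6 with $L=\ell$, and choose $n_0$ so that $\ell(n)\le n/8$ for $n\ge n_0$. By monotone convergence, we can restrict each $\nu^D$ to sets of bounded diameter while keeping
$$\nu^D[n,\ell(n)]\ge\frac{cn}{8\ell(n)}\qquad(n_0\le n\le D).$$
Apply Proposition 2(d) to these restrictions. Let $d_j\ge1$ be an integer bounding the diameters under $\nu_j$, and take $\eta_j\le\min\{\bar\eta_j,\,2^{-j}b(d_j)/(3d_j)\}$. Proposition 2(c) gives
$$\beta(k)\le\sum_{j:d_j\ge k}2^{-j}b(d_j)\le b(k).$$

(b) A function of the form (7) satisfies (1) with $\gamma=1/4$. Combine Lemma 6 with parts (b) and (d) of Proposition 2, taking $h(n)=cn/(4L(n))$. $\square$

### A.9 Proof of Theorem 2

**(a)** Choose $k$ with $\psi(k)\le1$. If $N_n\ge\ell\ge2k$, at least $\binom{\ell-k+1}2\ge\ell^2/8$ pairs of exceedances are at distance $k$ or more. The expected number of such pairs is at most $2q^2\binom n2\le\mu^2$. So $\mathbb P[N_n\ge\ell]\le8\mu^2/\ell^2$, and Lemma 1 applies when $\ell(n)\to\infty$.

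If $\ell$ is bounded by $r$, take an i.i.d. sequence $(Y_t)$ whose expected maximum is eventually at least $n/\log n$. Put $X_t=\max(Y_t,\dots,Y_{t-r+1})$. Then $\psi(k)=0$ for $k\ge r$, and $M_\ell(n)\ge\mathbb E\max(Y_1,\dots,Y_{n-r+1})$. The series (2) diverges.

**(b)** Choose $k$ with $\phi(k)\le1/8$. For $\ell\ge2k$, put $m=\lfloor(\ell-1)/k\rfloor\ge\ell/(2k)$ and $z=e^{-8q}$. Fix $t$. Let $\sigma_0=t$, and let $\sigma_{i+1}$ be the first exceedance at or after $\sigma_i+k$.

On $\{\sigma_i=u\}$, the variable $z^{\sigma_{i+1}-u}$ equals a $[0,1]$-valued function of $(X_s)_{s\ge u+k}$. That function has mean at most $q\sum_{d\ge1}z^d\le1/8$. Its conditional mean given $(X_s)_{s\le u}$ is therefore at most $1/4$. Iterating,
$$\mathbb E\big[\mathbf 1_{\{X_t>x\}}z^{\sigma_m-t}\big]\le q\,4^{-m}.$$
If $N_n\ge\ell$ and $t$ is the first exceedance in $[1,n]$, then $\sigma_i$ is no later than the $(ik+1)$-th exceedance. In particular $\sigma_m\le n$. Markov's inequality and a union bound over $t$ give $\mathbb P[N_n\ge\ell]\le\mu e^{8\mu}4^{-m}$.

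Treating $\mu\le m/16$ and $\mu>m/16$ separately, we obtain
$$\mathbb P[N_n\ge\ell]\le\mu2^{-m}+(16\mu/m)^2.$$
Lemma 1 applies with $e(n)=2^{-\ell(n)/(2k)}$. If $\ell(n)/\log\log n\to\infty$, then $\ell(n)e(n)\le(\log n)^{-2}$ eventually, and the barrier holds.

Conversely, suppose $\ell(N)\le A\log\log N$ for infinitely many $N$. Apply Lemma 7 with $\lambda=e^{-1/(3A)}$ and $g(n)=n\lambda^{\ell(n)}(\log n)^{-1/3}$. For each such $N$ and $2\le n\le N$, we have $g(n)\ge n(\log N)^{-2/3}$. The corresponding partial sums of (2) are $\Omega((\log N)^{1/3})$, so the series diverges.

**(c) and (d), sufficiency.** By Lemmas 1 and 3, it suffices that
$$\sum_n\frac1{n\,\ell(n)}\exp\Big(4\sum_{2^i\le n}\rho_i\Big)<\infty.$$
The exponent is $o(\log n)$ in (c) and $O(\Lambda_a(n))$ in (d). In both cases the assumption on $\ell$ makes the summand eventually at most $1/(n(\log n)^2)$.

**(c) and (d), necessity.** Suppose the stated condition fails. We first find $L$ of the form (7) such that
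$$\ell(n)\le L(\lceil\sqrt n\rceil)\quad\text{for infinitely many }n. \tag{10}$$
In (c), choose $1=n_0<n_1<\cdots$ with $\ell(n_j)\le n_j^{1/(2j)}$ for $j\geq1$, and put $\chi=1/j$ on $[n_{j-1},n_j)$. Then $L(m)\ge m^{1/j}$ for $m\le n_j$, which gives (10). In (d), we have $\log\ell(n)\le A\Lambda_a(n)$ infinitely often for some $A$. Take $\chi(t)=A'(1+\log t)^{-a}$ with $A'$ large enough.

By Lemma 6(b) and Proposition 2(b), any sequence (5) built from the resulting measures $\nu^D$ belongs to the required class.

Take a large $n$ satisfying (10). The monotone function $\lfloor\log_2\ell\rfloor$ takes only $o(\log n)$ values on $[\sqrt n,n]$. It is therefore constant on an integer interval $I\subset[\sqrt n,n]$ for which $\sum_{m\in I}1/m$ is as large as we wish.

Let $\bar\ell=\max_I\ell$, and let $D$ be the least integer with $L(D)\ge\bar\ell$. Then $D\le\min I$ by (10). Also $L(D)\le2K\bar\ell$, by minimality, (1) for $L$, and $L(1)=1$. For $m\in I$ we have $\bar\ell/2\le\ell(m)\le L_D(m)=L(D)\le m/8$. Lemma 6(a) gives
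$$\frac{\ell(m)\,\nu^D[m,\ell(m)]}{m^2}\ge\frac c{16K\,m}.$$
Choose such intervals $I_j$ with $\sum_{m\in I_j}1/m\ge4^j$. Use the corresponding measures in (5), with $w_j=2^{-j}$ and $\eta_j=1/\max I_j$. By Proposition 2(a), the series (2) is at least $2^jc/(32K)$ for every $j$, so it diverges. $\square$

### A.10 Proof of Theorem 3

Put $G(y)=a\log y$ in (P), and $G(y)=a\log\log y$ in (L) and (I), where $a=1$ in (I).

**(a)** We claim that for all large $\ell$, uniformly in $n$ and the level,
$$W(\ell-1)\le e^{-(1-\varepsilon/2)H(\ell)}+96\mu. \tag{11}$$

In (E), this follows from a union bound. For $\ell\ge2$,
$$W(\ell-1)\le\sum_{d=\ell-1}^n\mathbb P[X_d>x\mid X_0>x]\le\mu+\sum_{d\ge\ell-1}\rho(d). \tag{12}$$

In the other classes, fix a small $\delta>0$. Apply Lemma 4 with $k=\lceil m^{1-\delta}\rceil$ and $p=\lfloor(\delta/2)\log_3m\rfloor$. For large $m$ we have $3^pk\le\lfloor\delta m\rfloor$.

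The quantity $\rho_{s(k)}+R_{s(k)}/p$ is $O(m^{-a(1-\delta)})$ in (P) and $O((\log m)^{-a})$ in (L) and (I). For (I), this uses $(i+1)\rho_i\le R_0$, which follows from monotonicity. Hence, for $m\ge m_0$,
$$W(\lfloor(2+\delta)m\rfloor)\le e^{-(1-2\delta)G(m)}W(m)+48\mu,$$
and we may assume that the exponential factor is at most $1/2$. Setting $m_{j+1}=\lfloor(2+\delta)m_j\rfloor$ and iterating,
$$W(m_J)\le\exp\Big(-(1-2\delta)\sum_{j<J}G(m_j)\Big)+96\mu.$$
Choose $J$ with $m_J\le\ell-1<m_{J+1}$. Since $\log m_j\sim j\log(2+\delta)$,
$$\sum_{j<J}G(m_j)\sim\frac{\log2}{\log(2+\delta)}H(\ell).$$
Taking $\delta$ small enough proves (11).

All four classes have $R_0<\infty$, so Lemma 3 gives $\mathbb P[N_n\ge\ell]\le(\mu^2+C\mu)/\ell^2$. For $\mu\ge1$, this is at most $C\mu^2/\ell^2$. For $\mu\le1$, combine it with (6), (11) and
$$\min\big(96\mu^2,\ C\mu/\ell^2\big)\le C\mu^{3/2}/\ell.$$
Thus Lemma 1 applies with $e(n)=e^{-(1-\varepsilon/2)H(\ell(n))}$. Since $H(\ell(n))\to\infty$, the factor $\mathbb E[X_0]$ is absorbed by replacing $\varepsilon/2$ with $\varepsilon$.

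**(b)** In (E), apply Lemma 7 with $\lambda=e^{-a}$.

In the other classes, choose $y_0$ so that $H$ is increasing and concave on $[y_0,\infty)$. Apply Lemma 5 to $V(y)=(1+\varepsilon/2)H(y+y_0)$. Then $\Delta(m)\sim(1+\varepsilon/2)G(m)$, so
$$\theta_k(\nu)=O\big(e^{-(1+\varepsilon/4)G(k)}\big).$$
By Proposition 2(b), every sequence (5) built from $\nu$ belongs to the class. Moreover,
$$n\,e^{-(1+\varepsilon)H(\ell(n))}=o\big((n-\ell(n)+1)e^{-V(\ell(n))}\big).$$
Proposition 2(d), with $\nu^D=\nu$ for all $D$, completes the proof. $\square$

### A.11 Proof of Corollary 2

By the Markov property, a function of such a chain has $\rho(k)\le\lambda^k$. If the series converges, then $\ell(n)\to\infty$. Using (12) in place of (11) in Appendix A.10, Lemma 1 applies with $e(n)=\lambda^{\ell(n)-1}/(1-\lambda)$. The barrier follows.

If the series diverges, let $s_n$ be its partial sums and put $g(n)=n\lambda^{\ell(n)}/s_n$. Then $g(n)=o(n\lambda^{\ell(n)})$. A divergent positive series still diverges when each term is divided by the corresponding partial sum, so $\sum_n\ell(n)g(n)/n^2=\infty$. The chain of Lemma 7 has norm at most $\lambda$ on centered functions and violates the barrier. $\square$
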